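# Tree Shape and the Sample Complexity of Hierarchical Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of a hierarchical latent class (HLC) model is usually measured by its effective dimension. We show that this number does not determine how much data is needed to learn the model, even up to a constant factor.

We consider models on a known binary tree with $n$ leaves, $k$ states per latent variable and $q$ states per observed variable, where $2\le k\le q\le n$ and $n$ is large. Their effective dimension $de$ does not depend on the tree. For $k=2$, we determine the minimax squared Hellinger risk from $N$ records on every tree, up to a factor $O(\log\log N)$. It follows that, for $k=2$ and a fixed small accuracy, the sample size needed has order $de\cdot\log\log n$ on a chain and order $de\cdot\log n$ on a balanced tree. Every intermediate order occurs, and no other does. For all $k$ in the stated range, the order is $de\cdot\log n$ on almost every tree.

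## 1. Introduction

An HLC model (Zhang, 2004) explains the dependence among observed variables by placing them at the leaves of a tree of latent variables. To choose among such models one has to weigh fit against complexity, and so one needs to know what the complexity of a model is.

Geiger *et al.* (1996) proposed the *effective dimension*, the generic rank of the Jacobian of the map from parameters to observed distributions. Zhang and Kočka (2004) argued for using it to select among HLC models. They also proved that it can be assembled from local terms, one for each latent node and one for each edge between latent nodes.

The practical cost of a complex model is the amount of data it needs. For fully observed networks this amount is governed by the number of parameters. It is natural to expect the effective dimension to play the same role for HLC models. If so, the need for data would also be a sum of local terms, and the global shape of the tree would be irrelevant.

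Earlier results agree with this expectation up to logarithmic factors. Dasgupta (1997) gave sample complexity bounds for networks of fixed structure, with and without latent variables. A theorem of Ashtiani *et al.* (2018) implies that a latent class model with a fixed number of classes can be learned to a fixed accuracy from a sample linear in its number of parameters. Aden-Ali and Ashtiani (2020) proved a nearly linear bound for tree-structured sum-product networks, in which depth plays no role. For latent tree Ising models with $n$ leaves, Choo *et al.* (2022) record the upper bound $O(n\log(n/\varepsilon)/\varepsilon^2)$ for accuracy $\varepsilon$ in total variation. They also record the lower bound $\Omega(n\log n/\varepsilon^2)$, following Koehler (2020), but that bound is for an unknown tree.

In this paper, we prove that the expectation fails when the tree is known. The effective dimension must be multiplied by a factor that is unbounded on every sequence of growing binary trees and is of order $\log n$ on most of them. For binary latent variables we also prove an upper bound that depends on the shape of the tree. Together the bounds give the minimax rate for chains, that is, for inhomogeneous two-state hidden Markov models. They also give the exact range of orders that the factor can take.

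Several ingredients have precedents. The iterated logarithm produced by one rare latent class is related to a phenomenon found by Hartigan (1985). The recursion in our lower bound has the form of the hierarchical pinning recursion of Derrida *et al.* (1992), and its conclusion resembles the superlinear VC dimension of neural networks (Maass, 1994). Our upper bound uses low-degree truncation of product distributions (see Hopkins, 2018), bases of maximal determinant (see Awerbuch and Kleinberg, 2008), and heavy paths (Sleator and Tarjan, 1983). Compton *et al.* (2026) bound the local Hellinger entropy of convex hulls, which is close to the linear case of our Lemma 2.

Section 2 defines the minimax risk and lists the known facts that we use. Section 3 introduces the models and a measure of tree shape. The main theorem is stated in Section 4 and proved in Section 5. Section 6 treats random trees, and Section 7 concludes.

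## 2. Sample Complexity of Bayesian Networks

All variables have finitely many states. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

The Hellinger distance $H$ is defined by
$$H^2(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2.$$
It does not increase under marginalization, and it satisfies $H^2\le\|P-Q\|_1\le 2H$. The *affinity* $\sum_x\sqrt{P(x)Q(x)}=1-H^2/2$ is multiplicative over independent components.

The *minimax risk* of a family $\mathcal F$ of distributions is
$$R_N(\mathcal F)=\inf_{\hat P}\ \sup_{P\in\mathcal F}\ E\,H^2(\hat P,P),$$
where $\hat P$ is any distribution computed from $N$ independent records drawn from $P$. We identify a network model $M$ with the family of distributions it induces on its observed variables. Its *sample complexity* $N_\varepsilon(M)$ is the least $N$ with $R_N(M)\le\varepsilon^2$.

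The risk of a fixed estimator is continuous in the parameters. So $R_N(M)$ is unchanged if any set of parameter values of measure zero is excluded.

We use four known facts.

**Fact 1** (Le Cam, 1973; Birgé, 1983). *Let $V\ge1$. Suppose that, whenever $\varepsilon^2\ge V/N$, each Hellinger ball of radius $\varepsilon$ contains at most $e^V$ members of $\mathcal F$ that are pairwise at least $\varepsilon/2$ apart. Then $R_N(\mathcal F)\le CV/N$.*

**Fact 2** (Birgé, 2006). *Given distributions $Q_1,\dots,Q_S$ and $N$ records from an arbitrary $P$, one can select $\hat Q$ among them with $E\,H^2(\hat Q,P)\le C\min_aH^2(Q_a,P)+C\log(2S)/N$.*

**Fact 3** (Daskalakis and Pan, 2017). *Let $\mathbf B_1,\mathbf B_2,\dots$ partition the variables, and let $\mathbf S_i\subseteq\mathbf B_1\cup\dots\cup\mathbf B_{i-1}$. If $P=\prod_iP(\mathbf B_i|\mathbf S_i)$ and $Q=\prod_iQ(\mathbf B_i|\mathbf S_i)$, then*
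$$H^2(P,Q)\le\sum_iH^2(P_{\mathbf B_i\cup\mathbf S_i},Q_{\mathbf B_i\cup\mathbf S_i}).$$

**Fact 4** (Fano's inequality). *Suppose that $\mathcal F$ contains $S\ge16$ distributions $P_a$ with pairwise $H^2\ge\Delta$. If $KL(P_a\|P_0)\le(\log S)/(4N)$ for all $a$ and some $P_0$, then $R_N(\mathcal F)\ge\Delta/8$.*

## 3. Comparing HLC Models

Let $T$ be a *binary tree*, by which we mean a rooted tree in which every internal node has two children. Let $n$ be its number of leaves and $n(u)$ the number of leaves at or below a node $u$. For $2\le k\le q$, let $M(T,k,q)$ be the HLC model on $T$ whose latent variables have $k$ states and whose observed variables have $q$ states. Its probability tables are unrestricted.

### 3.1 Models with the Same Effective Dimension

Removing the root and joining its two children does not change the family of observed distributions. Every latent node then has three neighbors, each with at least $k$ states. The latent class model formed by such a node and its neighbors is generically identifiable up to relabeling (Allman *et al.*, 2009), so its effective and standard dimensions agree. Theorem 1 of Zhang and Kočka (2004) then gives
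$$de(M(T,k,q))=(k-1)+(n-3)k(k-1)+nk(q-1)\asymp nkq. \tag{1}$$
This does not depend on $T$. When all variables are binary it equals $4n-5$.

Two trees will serve as examples. In the *chain*, every internal node has a leaf among its children. Its model is the hidden Markov model of length $n$ with separate tables at each position. In the *balanced tree*, $n$ is a power of two and all leaves have the same depth.

### 3.2 Levels

At each internal node, call the child with more leaves *heavy* and the other child *light*, breaking ties arbitrarily. The *level* $\lambda(v)$ of a leaf $v$ is one plus the number of light nodes on the path from the root to $v$, including $v$. Thus
$$1\le\lambda(v)\le\lambda^*:=1+\log_2n.$$
Let $\bar\lambda$ be the average level. If $u'$ and $u''$ denote the children of $u$, then
$$n\bar\lambda=n+\sum_{u\text{ internal}}\min\{n(u'),n(u'')\}. \tag{2}$$
In the chain all levels are at most 2. In the balanced tree $\bar\lambda=1+\frac12\log_2n$.

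## 4. Sample Complexity of HLC Models

Write $\ell=\log\log N$, and define two averages over the leaves:
$$\alpha(T,N)=\frac1n\sum_v\min\{\lambda(v)+\ell,\ \log n\},\qquad
\beta(T,N)=\frac1n\sum_v\min\{\lambda(v)\,\ell,\ \log n\}.$$

**Theorem 1** *There is a universal constant $n_0$ with the following property. Let $T$ be a binary tree with $n\ge n_0$ leaves, let $2\le k\le q\le n$, and let $N\ge nkq$. Then $M=M(T,k,q)$ satisfies*
$$c\min\Big\{1,\ \frac{de(M)\,\alpha(T,N)}N\Big\}\ \le\ R_N(M)\ \le\ C\,\frac{de(M)\log n}N. \tag{3}$$
*If $k=2$, then also*
$$R_N(M)\le C\,\frac{de(M)\,\beta(T,N)}N. \tag{4}$$

For $N<nkq$ the risk is of constant order, by (3) and monotonicity in $N$. Since $\beta\le\ell\alpha$, the theorem determines the risk on every tree up to a factor $O(\log\log N)$ when $k=2$. In the following cases the bounds match.

**Corollary 1** *Assume the conditions of Theorem 1. If $T$ is the chain and $k=2$, then*
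$$R_N(M)\asymp\min\Big\{1,\ \frac{de(M)}N\min\{\log\log N,\log n\}\Big\}.$$
*If $T$ is balanced, then for every $k$,*
$$R_N(M)\asymp\min\Big\{1,\ \frac{de(M)\log n}N\Big\}.$$

**Proof**: For the chain, $\alpha\asymp\beta\asymp\min\{\ell,\log n\}$. For every tree $\alpha\ge\bar\lambda/2$, because $\lambda^*\le2\log n$. This covers the balanced tree. $\square$

**Corollary 2** *Fix a sufficiently small $\varepsilon>0$. Let $k=2$ and $2\le q\le n$, and let $n$ be large enough in terms of $\varepsilon$. Then every binary tree satisfies*
$$c\,\frac{de(M)\log\log n}{\varepsilon^2}\le N_\varepsilon(M)\le C\,\frac{de(M)\log n}{\varepsilon^2}.$$
*For every $\rho$ between $\log\log n$ and $\log n$, some binary tree with $n$ leaves has $N_\varepsilon(M)\asymp de(M)\,\rho/\varepsilon^2$.*

**Proof**: By (3), $2nq\le N_\varepsilon\le n^3$. In this range $\ell\asymp\log\log n$, and the first statement follows from (3).

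For the second, let $s$ be the largest power of two not exceeding $n\rho/\log n$. In a chain with $n-s+1$ leaves, replace a deepest leaf by a balanced tree with $s$ leaves. These $s$ leaves have average level of order $\log n$, and all other leaves have level 2. Hence $\alpha\asymp\beta\asymp\ell+(s/n)\log n\asymp\rho$. $\square$

All the models in Corollary 2 with given $n$ and $q$ have the same standard dimension and the same effective dimension. The BIC score and its corrected version BICe therefore charge them equally. When $q=2$ they even decompose into the same local models. Yet their sample complexities differ by factors of order up to $\log n/\log\log n$.

## 5. Proof of Main Result

We start with two lemmas on polynomials and then reduce the theorem to three claims. From Section 5.2 on, $n$ is assumed to be sufficiently large.

### 5.1 Properties of Polynomial Families

Let $Q_1,\dots,Q_r$ be distributions, and let $F_i$ be a real vector on the same set as $Q_i$. The *truncation of order $J$* of $\bigotimes_iF_i$ around $\bigotimes_iQ_i$ is
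$$\mathrm{Tr}_J(F_1,\dots,F_r)=\sum_{|I|\le J}\ \bigotimes_{i\in I}(F_i-Q_i)\otimes\bigotimes_{i\notin I}Q_i .$$

**Lemma 1** *Let $P_i$ be distributions with $\sum_iH^2(P_i,Q_i)\le A$ and $\sum_i\|F_i-P_i\|_1\le\eta\le1$. Then*
$$\Big\|\mathrm{Tr}_J(F_1,\dots,F_r)-\bigotimes_iP_i\Big\|_1\le2\eta+2^{-J}e^{15A+2}.$$

**Proof**: For complex $w$ we have $|1+w|\le1+\mathrm{Re}\,w+\min\{|w|^2/2,\,2|w|\}$. Let $|\zeta|=2$ and $x,y\ge0$. Using the first term of the minimum when $x\le3y$ and the second otherwise, we get
$$|y+\zeta(x-y)|\le y+(x-y)\,\mathrm{Re}\,\zeta+15(\sqrt x-\sqrt y)^2 .$$
Summing over states gives $\|Q_i+\zeta(P_i-Q_i)\|_1\le1+15H^2(P_i,Q_i)$.

So the polynomial $\bigotimes_i(Q_i+\zeta(F_i-Q_i))$ has norm at most $e^{15A+2}$ on the circle $|\zeta|=2$. By Cauchy's formula, its coefficient of $\zeta^j$ has norm at most $2^{-j}e^{15A+2}$. Summing over $j>J$ bounds the distance from $\mathrm{Tr}_J$ to $\bigotimes_iF_i$. Finally, $\|\bigotimes_iF_i-\bigotimes_iP_i\|_1\le e^\eta-1\le2\eta$. $\square$

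We say that a polynomial map $\Phi(\theta_1,\dots,\theta_p)$ has *scales* $D_1,\dots,D_p\ge2$ if every monomial $\prod_i\theta_i^{a_i}$ that occurs in it satisfies $\sum_ia_i/D_i\le1$.

**Lemma 2** *Suppose that every member of $\mathcal F$ is within $\|\cdot\|_1$-distance $N^{-2}$ of a value of a polynomial map $\Phi$ with scales $D_1,\dots,D_p$, where $p\ge1$. Then $R_N(\mathcal F)\le CV/N$, where $V=\sum_i\log D_i$.*

**Proof**: We may assume that $N$ exceeds a large constant. Let $V/N\le\varepsilon^2\le8$, and let $S=\lceil e^{C_1V}\rceil$ for a large constant $C_1$. Suppose that $P_1,\dots,P_S\in\mathcal F$ lie within $\varepsilon$ of a distribution $Q$ and are pairwise at least $\varepsilon/2$ apart. By Fact 1, it suffices to derive a contradiction.

Put $r=\lceil8\log(4S)/\varepsilon^2\rceil$. Given $r$ records from $P_a$, maximum likelihood among the $S$ candidates errs with probability at most $S(1-\varepsilon^2/8)^r\le1/4$. So there are disjoint events $\mathcal E_a$ with $P_a^{\otimes r}(\mathcal E_a)\ge3/4$.

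Choose $\theta^a$ with $\|\Phi(\theta^a)-P_a\|_1\le N^{-2}$. Let $U_a$ be the truncation of order $J$ of $\Phi(\theta^a)^{\otimes r}$ around $Q^{\otimes r}$. Lemma 1 applies with $A=r\varepsilon^2\le C\log S$ and $\eta=rN^{-2}\le1/10$. Hence $\|U_a-P_a^{\otimes r}\|_1\le1/4$ for some $J\le C_2\log S$, where $C_2$ does not depend on $C_1$.

The vectors $U_a$ are values of a single polynomial map whose monomials satisfy $\sum_ia_i/D_i\le J$. The dimension $d$ of their span is at most the number of such monomials. With $\kappa=1/(2C_2)$, this gives
$$d\le e^{\kappa J}\prod_i\sum_{j\ge0}e^{-\kappa j/D_i}\le\sqrt S\,\prod_i(1+D_i/\kappa)\le\sqrt S\,e^{CV}.$$

Among the $U_a$, choose a basis of the span with the largest absolute determinant. By Cramer's rule, every $U_a$ has coefficients in $[-1,1]$ in this basis. Therefore
$$\frac S2\le\sum_aU_a(\mathcal E_a)\le\sum_x\max_a|U_a(x)|\le\frac54\,d .$$
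Thus $\sqrt S\le\frac52e^{CV}$, with $C$ independent of $C_1$. This is false for large $C_1$. $\square$

### 5.2 Proof of Theorem 1

The standard parameterization of $M$ has at most $2nkq$ variables and degree at most $2n$. Lemma 2 with all scales equal to $2n$, together with (1), gives the upper bound in (3). We will show the following.

**Claim 1**: $R_N(M)\ge c\min\{1,\ nkq\min\{\ell,\log n\}/N\}$.

**Claim 2**: If $\bar\lambda\ge200\log\log n$, then $R_N(M)\ge c\min\{1,\ nkq\bar\lambda/N\}$.

**Claim 3**: If $k=2$, then $R_N(M)\le Cnq\,\beta(T,N)/N$.

We have $\alpha\le\bar\lambda+\min\{\ell,\log n\}$. When the hypothesis of Claim 2 fails, the first term is at most 200 times the second. So Claims 1 and 2 give the lower bound in (3). Claim 3 gives (4). $\square$

### 5.3 Gated Distributions

Claims 1 and 2 rest on one construction. It starts from positive weights on the leaves, a number $m\ge1$, and a set of latent nodes called *gates* that includes the root. We write $w(\cdot)$ for the total weight of a set of leaves, or of the leaves below a node.

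The *cell* of a gate $u$ consists of the nodes for which $u$ is the nearest gate at or above them. Cells are connected. Within each cell, pair up the leaves, with at most one left single, so that the total length of the connecting paths is smallest. These paths share no edge, for otherwise exchanging partners would shorten them. Since degrees are at most three, they share no node either.

The *parts* of a gate $u$ are the pairs in its cell, its single leaf if there is one, and the gates whose parents lie in its cell. For a part $p$, put
$$\omega_p=w(p)/w(u),\qquad a_p=\sqrt{e^{m\omega_p}-1}.$$
The numbers $\omega_p$ sum to one. We require that $m\omega_p\le1/2$, so that $a_p\le1$.

Let $k'=\lfloor k/2\rfloor$ and $q'=\lfloor q/2\rfloor$. A *configuration* assigns to each pair $p$ a $k'\times q'$ array $g$ with entries in $[0,1]$. Let $\|g\|^2$ be the mean of its squared entries, and define $y\in(0,a_p]$ by
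$$(1+y^2)(1+y^2\|g\|^2)=1+a_p^2 .$$

Given a configuration and $t\in[0,1]$, we define a member of $M$. The state of a latent node consists of an *activity* in $\{0,1\}$ and an *index* in $\{1,\dots,k'\}$. Surplus states receive probability zero.

- The root is active with probability $t/\sqrt{e^m-1}$.
- Any other gate $p$ is inactive if its parent is. Otherwise it is active with probability $a_p/\sqrt{e^m-1}$.
- Every other latent node copies the activity of its parent.
- A latent node copies the index of its parent if the edge between them lies on the path of a pair. Otherwise it draws a fresh uniform index.
- Consider a pair whose path has activity $A$ and index $j$. Its first leaf reports $j$ and a sign $\sigma_1\in\{\pm1\}$ of mean $Ay$. Its second leaf reports a uniform $i\in\{1,\dots,q'\}$ and a sign $\sigma_2$ of mean $Ay\,g(j,i)$.
- A single leaf $p$ whose parent has activity $A$ reports a sign $\sigma$ of mean $Aa_p$.

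When all nodes are inactive, the leaves are independent and their law $P_0$ does not depend on the configuration. In Sections 5.3–5.5, densities and expectations refer to $P_0$.

Define *scores* recursively. For a single leaf let $f_p=\sigma$. For a pair let
$$f_p=\frac y{a_p}\big(\sigma_1+g(j,i)\sigma_2+y\,g(j,i)\sigma_1\sigma_2\big).$$
For a gate let
$$L_u=\prod_{\text{parts }p\text{ of }u}(1+a_pf_p),\qquad f_u=\frac{L_u-1}{\sqrt{e^m-1}}. \tag{5}$$

Distinct parts involve disjoint sets of leaves. By induction, every score has mean 0 and variance 1, and $EL_u^2=\prod_pe^{m\omega_p}=e^m$. Given that $u$ is active, its parts are independent and have densities $1+a_pf_p$. So the leaves below $u$ have density $L_u$ when $u$ is active, and density 1 when it is not. The observed distribution is therefore
$$(1+tf_{\rm root})P_0. \tag{6}$$

Now take two configurations, marking the second with primes. For any part or gate $p$, put
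$$\delta_p=1-Ef_pf'_p=\tfrac12E(f_p-f'_p)^2 .$$
The next lemma shows that a gate with large $m$ magnifies small differences, although the variance of the score stays equal to one.

**Lemma 3** *For a pair $p$, $\delta_p\ge\|g-g'\|^2/18$. For a gate $u$,*
$$\delta_u\ge1-\exp\Big(-\frac m2\sum_{\text{parts }p}\omega_p\delta_p\Big).$$

**Proof**: For a pair, $Ef_pf'_p$ is the cosine of the angle between $z=(1,g,yg)$ and $z'=(1,g',y'g')$. Both vectors have squared norm at most 3. Since both have first coordinate 1,
$$\|z\|^2\|z'\|^2-\langle z,z'\rangle^2\ge\|z-z'\|^2\ge\|g-g'\|^2 .$$
So the squared sine of the angle is at least $\|g-g'\|^2/9$. Now use $1-\cos\ge\frac12\sin^2$.

For a gate,
$$EL_uL'_u=\prod_p\big(1+a_p^2(1-\delta_p)\big)=e^m\prod_p\big(1-(1-e^{-m\omega_p})\delta_p\big).$$
Each factor is nonnegative, being the expectation of a product of two densities. Since $1-e^{-m\omega_p}\ge m\omega_p/2$, we get $EL_uL'_u\le e^mx$, where $x=\exp(-\frac m2\sum_p\omega_p\delta_p)\le1$. Hence $Ef_uf'_u\le(e^mx-1)/(e^m-1)\le x$. $\square$

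**Lemma 4** *Suppose that some pairs $p$ are given integers $j_p\ge4$, and let $Z=k'q'\sum_pj_p$. There is a set of $S$ configurations, with $2^{Z/4}\le S\le2^Z$, such that any two of them satisfy*
$$\sum_pj_p\phi_p\ge\frac12\sum_pj_p\qquad\text{and}\qquad\delta_p\ge\frac{\phi_p}{18\cdot4^{j_p}}\ \text{ for each of these pairs}.$$
*Here $\phi_p$ is the fraction of entries in which their arrays at $p$ differ.*

**Proof**: Restrict the entries at $p$ to multiples of $2^{-j_p}$ in $[0,1)$, and set the arrays of all other pairs to zero. This leaves $2^Z$ configurations, and the second inequality follows from Lemma 3.

For a given configuration, at most $2^{Z/4}2^{Z/2}$ configurations violate the first inequality. Indeed, there are at most $2^{Z/4}$ choices for the set of differing entries, and at most $2^{Z/2}$ choices of values on an admissible set. A greedy selection gives the lemma. $\square$

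### 5.4 Proof of Claim 1

We use many small gated distributions side by side. Let $s=\min\{n,\lfloor(\log N)/10\rfloor\}$. Repeatedly take a lowest node with at least $s$ remaining leaves below it, and remove it together with its remaining descendants. This yields $G$ disjoint connected pieces. Each contains between $s$ and $2s$ leaves of $T$, and together they contain at least $n/2$.

Apply the construction in each piece separately. Use unit weights, let the top node be the only gate, and let $m$ be one quarter of the number of leaves in the piece. The top node ignores its parent, and leaves outside the pieces are independent fair signs. The observed density is then $\prod_u(1+tf_u)$, with one factor for each piece. Each leaf contributes a factor of at most 2 to $L_u$, so $|f_u|\le4^s$.

Apply Lemma 4 to all pairs, with $j_p=\lfloor\log_4s\rfloor$. Then $\log S\asymp nkq\log s$. By Lemma 3, two of the selected configurations satisfy, in each piece,
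$$\delta_u\ge1-\exp\Big(-\frac{\sum_p\phi_p}{72s}\Big)\ge\frac{\sum_p\phi_p}{144s},$$
where the sums run over the at most $s$ pairs of the piece. There are at least $Gs/3$ pairs in all, so $\sum_u\delta_u\ge cG$.

Choose $t$ with $Gt^2=\min\{1,(\log S)/(4N)\}$. The assumptions of Theorem 1 imply $kq\le N^{2/3}$. Hence
$$t^2\le C\,s\log s\cdot N^{-1/3}\le16^{-s},$$
and so $|tf_u|\le1$. The squared Hellinger distance within a piece is therefore at least $t^2E(f_u-f_u')^2/8=t^2\delta_u/4$. Multiplying affinities gives $H^2\ge cGt^2$ for the whole distributions.

Each of them has Kullback–Leibler divergence at most $\sum_uE(tf_u)^2=Gt^2$ from $P_0$. Since $\log s\asymp\min\{\ell,\log n\}$, Fact 4 proves the claim. $\square$

### 5.5 Proof of Claim 2

We now nest the gates. Give each leaf $v$ the weight $\lambda(v)$, so that the total weight is $W=n\bar\lambda$. Fix the constants
$$m=8,\qquad K=e^{14m},\qquad B=100mK^2 .$$

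Choose the gates from the root downwards. Below a gate $u$, consider the topmost nodes $x$ with $w(x)\le w(u)/B$. Those with $w(x)\ge B\lambda^*$ become gates. Every gate then has weight at least $B\lambda^*$, so every part has $\omega_p\le2/B$. Consequently $a_p^2\le2m\omega_p$ and $a_p\le1/(5K)$.

The following bound holds however deeply the gates are nested.

**Lemma 5** *Every score satisfies $Ef^4\le K$.*

**Proof**: Pairs and single leaves have $|f|\le3$. Suppose that the bound holds for the parts of a gate $u$. Then
$$E(1+a_pf_p)^4\le1+6a_p^2+5Ka_p^3\le1+7a_p^2\le e^{14m\omega_p}.$$
So $EL_u^4\le e^{14m}=K$. Since $L_u\ge0$, we get $Ef_u^4\le(K+1)/(e^m-1)^2\le K$. $\square$

Let $G(v)$ be the number of gates above a leaf or pair $v$.

**Lemma 6** *There is a set of leaves of total weight at least $W/4$ on which $\lambda(v)\ge\bar\lambda/2$ and $G(v)\ge c_1\lambda(v)$, where $c_1=1/(16(1+\log B))$.*

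**Proof**: Let $\mu(v)=\lambda(v)/W$. The divergence of $\mu$ from the uniform distribution on the leaves is at most $\log\lambda^*$. By the chain rule, this divergence is the $\mu$-expectation of a sum over the nodes above $v$. The term of a node is the divergence between the proportions in which the two distributions divide between its children.

Call a node *skewed* if its light child carries more than $3/4$ of its weight. By Pinsker's inequality, a skewed node has a term of at least $1/8$. So the $\mu$-probability that $v$ has more than $32\log\lambda^*$ skewed nodes above it is at most $1/4$. The $\mu$-probability that $\lambda(v)<\bar\lambda/2$ is at most $1/2$. Take the leaves for which neither event occurs.

For such a leaf, let $\gamma$ be the sum of $1-w(\text{child})/w(\text{parent})$ over the edges of its path from the root. An edge from an unskewed node to its light child contributes at least $1/4$. Since $\lambda(v)\ge100\log\log n$,
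$$\gamma\ge\big(\lambda(v)-1-32\log\lambda^*\big)/4\ge\lambda(v)/8 .$$

On the other hand, an edge contributes at most $\min\{1,\log(w(\text{parent})/w(\text{child}))\}$. So the path from a gate $u$ to the first node of weight at most $w(u)/B$ contributes at most $1+\log B$. If that node is not a gate, the rest of the path contributes at most $\log(B\lambda^*)\le\lambda(v)/16$. Thus $\gamma\le G(v)(1+\log B)+\lambda(v)/16$, and the lemma follows. $\square$

Call the leaves of Lemma 6 *good*. The number of gates equals
$$\sum_v\lambda(v)\sum_{\text{gates }u\text{ above }v}\frac1{w(u)}\le\frac{2W}{B\lambda^*}.$$
So the single leaves have total weight at most $2W/B\le W/8$.

For each pair $p$ that contains a good leaf, let $v$ be its good leaf of larger weight and put $j_p=\lfloor c_1\lambda(v)/2\rfloor$. These integers satisfy
$$4\le j_p\le w(p),\qquad4^{j_p}\le2^{G(p)},\qquad\sum_pj_p\ge cW .$$
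Lemma 4 supplies $S$ configurations with $\log S\ge ckqW$.

Since $m=8$, Lemma 3 gives $\delta_u\ge\psi(\sum_p\omega_p\delta_p)$, where $\psi(x)=\min\{2x,1/2\}$. This function is concave and nondecreasing, and it vanishes at zero. Applying Jensen's inequality at each gate, from the bottom up, we find that any two of the configurations satisfy
$$\delta_{\rm root}\ge\sum_{\text{pairs }p}\frac{w(p)}W\min\Big\{2^{G(p)}\delta_p,\frac12\Big\}\ge\frac1{18W}\sum_pj_p\phi_p\ge c .$$

Let $\Delta=f_{\rm root}-f'_{\rm root}$. Then $E\Delta^2\ge c$, and $E\Delta^4\le16K$ by Lemma 5. Hölder's inequality gives
$$E|\Delta|\ge(E\Delta^2)^{3/2}(E\Delta^4)^{-1/2}\ge c .$$
So the distributions (6) have pairwise $H^2\ge ct^2$. Each has divergence at most $t^2$ from $P_0$. Fact 4 with $t^2=\min\{1,(\log S)/(4N)\}$ proves the claim. $\square$

### 5.6 Proof of Claim 3

Let $k=2$ and $\Lambda=\lceil10\log N\rceil$. The proof uses a dichotomy along each path of latent nodes. Where the observations say much about the path, they nearly separate its two ends. Where they say little, their distribution is nearly a polynomial of low degree.

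**Spines and segments.** A *spine* is a maximal path $u_1,\dots,u_r$ of latent nodes in which each node is the heavy child of the previous one. Its *items* are the light children of $u_1,\dots,u_r$, followed by the heavy child of $u_r$, which is a leaf. Every item is a leaf or the top of another spine. A leaf $v$ lies at or below at most $\lambda(v)$ items.

Let $Z_x$ be the state of the parent of an item $x$. Along a spine, the variables $Z_x$ form a two-state Markov chain. Given this chain, the subtrees of the items are independent, and the subtree of $x$ depends only on $Z_x$.

Fix the parameters. Working from the bottom up, we define a set of leaves, the *core*, for each item and for the root. The core of a leaf is the leaf itself. For an item $x$ whose core is defined, let $P_x^z$ be the law of the core given $Z_x=z$, and let $P_x$ be its marginal law. Call $H^2(P_x^0,P_x^1)$ the *information* of $x$.

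Scan the items of a spine from the top, and close a *segment* as soon as its total information reaches $\Lambda$. Any remaining items form a last segment. Every segment has information at most $\Lambda+2$, and every segment but the last has information at least $\Lambda$. The *block* of a segment is the union of the cores of its items.

If the spine has at most $\Lambda^2$ segments, its *stem* consists of all of them. Otherwise, among the first $\Lambda^2$ segments, take the first one with the smallest block, and let the stem consist of the segments up to and including it. The core of the top of the spine is the union of the blocks of the stem. A stem has at least two items, and its information is at most $2\Lambda^3$.

The positions of all segment boundaries form the *pattern* of the parameters. There are at most $4^n$ patterns. The pattern determines all stems, cores and blocks.

**Windows.** The core of the root is a *window*. For each segment outside a stem, the union of its block and the block of the preceding segment is also a window.

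**Lemma 7** *If $P$ and $P'$ come from parameters with the same pattern, then*
$$H^2(P,P')\le C\sum_{\text{windows }\mathbf W}H^2(P_{\mathbf W},P'_{\mathbf W})+C/N .$$

**Proof**: The core of the root and the blocks of the segments outside stems partition the leaves. List the core of the root first. Then go through the spines, ancestors before descendants, and list the blocks outside each stem from top to bottom.

Let $\mathbf Y$ be one of these blocks. Suppose that the preceding segment has items $x_1,\dots,x_s$ and block $\mathbf X$. The leaves listed before $\mathbf Y$ consist of $\mathbf X$ and a set $\mathbf U$ that lies outside the subtree of the parent of $x_1$. Thus
$$P(\mathbf u,\mathbf x,\mathbf y)=\sum_{z,z'}P(\mathbf u|Z_{x_1}=z)\ \Gamma_{\mathbf x}(z,z')\ P(\mathbf y|Z_{x_s}=z'),$$
where $\Gamma_{\mathbf x}(z,z')=P(Z_{x_1}=z,\ \mathbf x,\ Z_{x_s}=z')$.

Write $\mathbf x_i$ for the part of $\mathbf x$ on the core of $x_i$. The $2\times2$ matrix $\Gamma_{\mathbf x}$ is a product of a diagonal matrix of probabilities, of stochastic matrices, and of the matrices $\mathrm{diag}(P^0_{x_i}(\mathbf x_i),P^1_{x_i}(\mathbf x_i))$. Taking determinants gives
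$$\sum_{\mathbf x}\sqrt{|\det\Gamma_{\mathbf x}|}\le\prod_i\Big(1-\tfrac12H^2(P^0_{x_i},P^1_{x_i})\Big)\le e^{-\Lambda/2}.$$

Given $\mathbf x$, the law of $(Z_{x_1},Z_{x_s})$ is at $\|\cdot\|_1$-distance $4|\det\Gamma_{\mathbf x}|/P(\mathbf x)^2$ from the product of its marginals. Also $\sqrt{|\det\Gamma_{\mathbf x}|}\le P(\mathbf x)/2$. Therefore
$$\|P(\mathbf U,\mathbf X,\mathbf Y)-P(\mathbf U,\mathbf X)P(\mathbf Y|\mathbf X)\|_1\le2e^{-\Lambda/2}\le2N^{-5}.$$

Let $P^*$ generate the core of the root as $P$ does, and then generate each $\mathbf Y$ from $P(\mathbf Y|\mathbf X)$. Replacing one conditional distribution at a time shows that $\|P-P^*\|_1\le2N^{-4}$. The same holds for $P'$ and $P'^*$. Apply Fact 3 to $P^*$ and $P'^*$. There are at most $n$ windows, so the triangle inequality gives the lemma. $\square$

Put $b(v)=\min\{\lambda(v)\ell,\log n\}$. We will need the bound
$$\sum_{\mathbf W}\sum_{v\in\mathbf W}b(v)\le2n\beta+n\le3n\beta. \tag{7}$$
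To see it, note that each set of the partition above is used in at most two windows. The only further occurrences of leaves come from the last block of a stem that is shorter than its spine. If the spine has top $u$, this block has at most $n(u)/\Lambda^2$ leaves. The sum of $n(u)$ over all spines is at most $n\lambda^*\le n\Lambda$. So there are at most $n/\Lambda$ further occurrences, and each contributes at most $\log n\le\Lambda$.

**Low-degree approximation.** Fix a pattern, and fix a distribution $Q_x$ on the core of each item $x$. Let $\mathcal G$ be the set of parameter values that have this pattern and satisfy
$$\sum_{\text{items }x}H^2(P_x,Q_x)\le\Lambda^3. \tag{8}$$

**Lemma 8** *For each window $\mathbf W$ there is a polynomial map whose values approximate, within $N^{-2}$ in $\|\cdot\|_1$, every marginal $P_{\mathbf W}$ arising from $\mathcal G$. Its scales satisfy $\sum_i\log D_i\le Cq\sum_{v\in\mathbf W}b(v)$.*

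**Proof**: Call a stem, or two consecutive segments, a *stretch*. The law $P_{\mathbf W}$ has the form $E\bigotimes_xP_x^{Z_x}$, where $x$ runs over the items of a stretch and $E$ averages over its chain. The law $P_u^z$ of a latent item $u$ has the same form, with the chain conditioned on $Z_u=z$. Since $P_x$ is a mixture of $P_x^0$ and $P_x^1$, we have for every value of the chain
$$\sum_xH^2(P_x^{Z_x},Q_x)\le2\sum_xH^2(P_x^0,P_x^1)+2\sum_xH^2(P_x,Q_x)\le6\Lambda^3 .$$

Let $J=150\Lambda^3$. Define approximations from the bottom up. For a leaf, set $F_x^z=P_x^z$. For a stretch, replace $E\bigotimes_xP_x^{Z_x}$ by
$$E\,\mathrm{Tr}_J\big((F_x^{Z_x})_x\big)=\sum_{|I|\le J}\sum_{z_I}\Pr(Z_I=z_I)\bigotimes_{x\in I}(F_x^{z_x}-Q_x)\otimes\bigotimes_{x\notin I}Q_x . \tag{9}$$
By Lemma 1, the error at a stretch is at most $e^{-\Lambda}$ plus twice the sum of the errors of its items, each maximized over $z$. There are at most $n$ stretches, nested at most $\lambda^*$ deep. So the error for $P_{\mathbf W}$ is at most $n^2e^{-\Lambda}\le N^{-8}$.

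We next choose variables in which (9) has low degree. Within a stretch, let $\mu_x$ be the law of $Z_x$, and let $A_x$ be the transition matrix of the chain from the first item to $x$. Suppose first that all transition matrices are invertible, and put $B_x=A_x^{-1}$. For items $x_1,\dots,x_s$ listed in order,
$$\Pr(Z_{x_1}=z_1,\dots,Z_{x_s}=z_s)=\mu_{x_1}(z_1)\prod_{i<s}(B_{x_i}A_{x_{i+1}})(z_i,z_{i+1}).$$

Treat the entries of $A_x$, $B_x$ and $\mu_x$ as free variables belonging to $x$, with one copy of $\mu_x$ for each conditioning state. If $x$ is a leaf, add the entries of $P_x^0$ and $P_x^1$. Each item then has at most $12+2q$ variables, and the recursion (9) defines a polynomial map. If some transition matrices are singular, the approximation lies in the closure of the image of this map, which is enough.

Give *tier* 1 to the items of the outermost stretch, tier 2 to the items of their stems, and so on. By (9), a monomial involves at most $J^j$ items of tier $j$, and it has degree at most 3 in the variables of any one item. There are at most $2n$ items. So the variables of tier $j$ may be given the scale
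$$\min\{6(2J)^j,\ 12n\},$$
because $\sum_{j\ge1}3J^j/(6(2J)^j)+6n/(12n)=1$.

A leaf $v$ has tier at most $\lambda(v)$. Since every stem has at least two items, the latent items can be matched to distinct leaves of $\mathbf W$ below them. Finally $\log J\le C\ell$. The bound on the scales follows. $\square$

**The estimator.** Split the sample into three parts of size $\lfloor N/3\rfloor$. For each pattern, build a candidate as follows.

From the first part, estimate each $P_x$, and call the estimate $Q_x$. The law $P_x$ is a polynomial of degree at most $2n$ in at most $Cq\,n(x)$ parameters. So Lemma 2 provides estimates with
$$E\sum_xH^2(P_x,Q_x)\le Cqn\lambda^*(\log n)/N .$$
By Markov's inequality, (8) fails for the true parameters with probability at most $Cqn/N$.

The estimates $Q_x$ define the set $\mathcal G$. From the second part, compute an estimate $\hat P_{\mathbf W}$ for each window, using Lemmas 8 and 2. If the true parameters lie in $\mathcal G$, then by (7), conditionally on the first part,
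$$E\sum_{\mathbf W}H^2(\hat P_{\mathbf W},P_{\mathbf W})\le Cnq\beta/N .$$

Let the candidate be a distribution $P'$ arising from $\mathcal G$ that minimizes $\sum_{\mathbf W}H^2(P'_{\mathbf W},\hat P_{\mathbf W})$ to within $1/N$. If $\mathcal G$ is empty, choose any distribution. By the triangle inequality and Lemma 7, the candidate of the true pattern satisfies $E\,H^2(P',P)\le Cnq\beta/N$.

Finally, use the third part and Fact 2 to select among the at most $4^n$ candidates. This multiplies the bound by a constant and adds at most $Cn/N$. The claim is proved. $\square$

## 6. Sample Complexity of Random Trees

The balanced tree is very special, but its sample complexity is the typical one.

**Theorem 2** *Let $T$ be chosen uniformly among the binary trees with $n$ labeled leaves. With probability tending to one as $n\to\infty$, the following holds for all $2\le k\le q\le n$ and all $N\ge nkq$: the model $M=M(T,k,q)$ satisfies*
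$$R_N(M)\asymp\min\Big\{1,\ \frac{de(M)\log n}N\Big\}.$$

**Proof**: Since $\alpha\ge\bar\lambda/2$, it suffices by Theorem 1 to show that the sum in (2) is at least $cn\log n$ with probability tending to one. Let $\Sigma$ be the part of that sum that comes from nodes with $n(u)\le n^{1/8}$.

Order the children of each node at random and forget the labels. This gives a uniform plane binary tree. Encode it by listing in preorder which nodes are leaves, and rotate the resulting word by a uniform amount. By the cycle lemma, we obtain a uniform arrangement of $n$ leaf symbols and $n-1$ internal symbols. The subtrees of $T$ correspond to the cyclic substrings that are themselves codes of trees.

A given code with $s\le n^{1/8}$ leaves occurs at a given position with probability $(1+o(1))2^{1-2s}$, uniformly in $s$. By the growth of the Catalan numbers, at least $c\,4^{a+b}(ab)^{-3/2}$ codes have $a$ leaves in the left subtree and $b$ in the right. Hence
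$$E\Sigma\ge cn\sum_{a\le n^{1/8}/3}\ \sum_{b=a}^{2a}a\,(ab)^{-3/2}\ge cn\log n .$$

Exchanging two symbols affects at most $4n^{1/8}$ terms of $\Sigma$, each by at most $n^{1/8}$. By Azuma's inequality for random permutations, $|\Sigma-E\Sigma|\le n$ with probability tending to one. $\square$

## 7. Concluding Remarks

The effective dimension of an HLC model can be computed locally. We have shown that the amount of data needed to learn the model also depends on how the local pieces are arranged. With binary latent variables and a fixed small accuracy, the number of records needed per effective dimension ranges from order $\log\log n$ on a chain to order $\log n$ on a balanced or random tree. The upper end arises because nested latent variables can repeatedly magnify small differences between parameters while the observed distribution stays close to independence.

The results have limits. They concern large $n$, and the constants in the lower bound are far too poor to say anything about networks of practical size. The estimators are not computationally efficient. For some intermediate shapes, the bounds (3) and (4) still differ, by a factor of at most $O(\log\log N)$. Finally, (4) is proved only for $k=2$, since Lemma 7 uses the fact that a singular $2\times2$ matrix has rank at most one. We do not know whether it holds for each fixed $k>2$.
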